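# Rigidity of the Bethe Hessian and the Suboptimality of Semidefinite Clustering at Every Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-community stochastic block model with fixed average degree $d>1$. Weak recovery is possible exactly when the signal-to-noise ratio $\lambda$ exceeds the Kesten–Stigum threshold $1$. Javanmard, Montanari and Ricci-Tersenghi predicted that the standard semidefinite relaxation needs strictly more signal. We prove this for every $d>1$: the relaxation has a sharp transition at some $\lambda_c>1$, below which its solutions are uncorrelated with the communities. The proof rests on a rigidity theorem. A matrix of the form "diagonal minus adjacency" can reach the threshold only if its Green function on the limiting tree has the correlations of the Bethe Hessian. The same theorem shows that, among normalizations of the adjacency matrix by a polynomially bounded function of the degree, only multiples of $\deg+d-1$ can reach the threshold.

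## 1. Introduction

Splitting a sparse network into communities is a basic task of unsupervised learning, and the stochastic block model is the usual benchmark for it. Fix $d>1$ and $\varepsilon\in[0,1)$. Draw independent uniform labels $x_1,\dots,x_n\in\{\pm1\}$, and form a graph $G$ by joining each pair independently with probability
$$\frac dn\,(1+\varepsilon x_ix_j).$$
We write $A$ for the adjacency matrix and $\lambda=\varepsilon\sqrt d$ for the signal-to-noise ratio. An estimator correlated with $x$ exists if and only if $\lambda>1$ [MNS15, MNS18, Mas14]. One method that works down to this Kesten–Stigum threshold uses the eigenvectors of the Bethe Hessian [SKZ14, DM26],
$$\operatorname{diag}\Big(\frac{\deg(i)+d-1}{\sqrt d}\Big)-A. \tag{1.1}$$

Two more classical methods are normalized spectral clustering and the semidefinite relaxation of minimum bisection,
$$\mathrm{SDP}(G)=\max\{\mathrm{val}(X):\ X\succeq0,\ X_{ii}=1\},\qquad \mathrm{val}(X)=\langle A,X\rangle-\frac{\kappa}{n}\mathbf 1^{\mathsf T}X\mathbf 1. \tag{1.2}$$
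Here $\kappa\in[0,\infty]$ is fixed. The choice $\kappa=d$ is the program of [MS16, FM17]. The choice $\kappa=\infty$, with $\infty\cdot0=0$, imposes $X\mathbf 1=0$ and is the program of [JMR16]. From an approximate cavity calculation and simulations, [JMR16] predicted that the relaxation has a threshold strictly larger than $1$. **We prove three results.**

- For every $d>1$, the program (1.2) has a sharp transition at some $\lambda_c>1$. The transition governs both its value and the correlation of its solutions with the labels.
- Normalized spectral clustering also misses the Kesten–Stigum threshold, unless its normalization makes it equivalent to (1.1).
- Both statements follow from a rigidity theorem for operators $D-A$ on the Poisson tree. The diagonal $D$ may depend on the whole tree, so the theorem applies to the optimal dual variables of (1.2) without a formula for them.

**Related work.** Guédon and Vershynin [GV16] showed that a semidefinite relaxation succeeds when $\lambda$ exceeds a large constant. For $\kappa=d$, Montanari and Sen [MS16] lowered the constant to $1+o_d(1)$. Fan and Montanari [FM17] lowered it, for testing, to $\min(2-1/d,\,1+Cd^{-1/4})$, with the Bethe Hessian as a dual witness. These are upper bounds on the threshold, and the corresponding lower bound in this literature is the information-theoretic one. The semirandom lower bounds of [MPW16] give indirect evidence for a gap. Different semidefinite programs, built on long walks, do reach $\lambda=1$ [BMR21, DdNS21].

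The normalization $\deg+\tau$ was studied in [CCT12, QR13], and its relation to the Bethe Hessian in [DCT20]. Dong and McKenzie [DM26] proved that the eigenvectors of (1.1) achieve weak recovery whenever $\lambda>1$.

Our proofs use several known ideas. Weighted Bethe Hessians appear in [WF09]. For dense matrices, [PKK23] read the threshold of an inhomogeneously weighted, diagonally corrected matrix from the growth rate of a positive linear recursion, as we do on the tree. The comparison of two flows by Shannon's inequality comes from the dimension-drop theorem of [LPP95a]. Appendix A uses the coloured configuration model of [BC15] and adapts the entropy method for typical processes of [BS19, BBS22].

## 2. Main results

**The semidefinite relaxation.** Define the *type* of a vertex recursively. All vertices have the same type $t_i^0$, and $t_i^{R+1}$ is the multiset of the types $t_j^R$ of the neighbours of $i$. On a tree, $t_i^R$ encodes the ball $B_R(i)$. For $X\succeq0$ set
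$$\mathrm{Ov}_R(X)=\frac1{n^2}\sum_{i,j:\ t_i^R=t_j^R}X_{ij}x_ix_j\ \ge0 .$$
Thus $\mathrm{Ov}_0(X)=\langle X,xx^{\mathsf T}\rangle/n^2$ is the usual overlap. Larger $R$ also detects correlation within classes of locally identical vertices.

A *near-maximizer* is a feasible $X_n$, computed from $G$ and independent randomness, such that $(\mathrm{SDP}(G)-\mathrm{val}(X_n))/n\to0$ in probability.

**Theorem 2.1 (Sharp transition strictly above Kesten–Stigum).** *For every $d>1$ and $\kappa\in[0,\infty]$ there are constants $\mathsf v$ and $\lambda_c\in(1,\sqrt d\,]$ with the following properties.*

1. *If $\lambda<\lambda_c$, then $\mathrm{SDP}(G)/n\to\mathsf v$ in probability. Every near-maximizer satisfies $\mathrm{Ov}_R(X_n)\to0$ in probability, for every $R$.*
2. *If $\lambda>\lambda_c$, there are $c>0$ and $R$ such that, for every near-maximizer, with high probability $\mathrm{SDP}(G)/n\ge\mathsf v+c$ and $\max_{r\le R}\mathrm{Ov}_r(X_n)\ge c$.*

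**Remark 2.2.** For $\kappa=d$, the bound of [FM17] gives $\lambda_c\le 1+Cd^{-1/4}$. We do not determine the size of the gap, which [JMR16] estimate as $1/(8d)$ for large $d$. Our statements concern the value at scale $n$ and the correlation of $X$ with $xx^{\mathsf T}$. We do not analyse nonlinear rounding, and we do not show that $R=0$ suffices in part 2.

**Normalized spectral clustering.** Let $\varphi:\{0,1,\dots\}\to(0,\infty)$ have at most polynomial growth. Put $\Phi=\operatorname{diag}(\varphi(\deg i))$ and $L=\Phi^{-1/2}A\Phi^{-1/2}$.

**Theorem 2.3 (Only one normalization can be optimal).** *Let $d>1$, and suppose that $\varphi(k)/(k+d-1)$ is not constant over $k\ge1$. There is $\lambda_\varphi>1$ such that the following holds for $\lambda<\lambda_\varphi$. Let $\psi_n$, computed from $G$, be an eigenvector of $L$ for one of its $o(n)$ largest eigenvalues, with $|\psi_n|^2=n$. Then $\mathrm{Ov}_R(\psi_n\psi_n^{\mathsf T})\to0$ in probability for every $R$. In particular $\langle\psi_n,x\rangle/n\to0$.*

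For $\varphi(k)=k+d-1$, the matrix $d^{-1/2}I-L$ is congruent to (1.1).

**Rigidity.** Let $(T,o)$ be the Galton–Watson tree with Poisson$(d)$ offspring, and let $|v|$ be the distance from $o$ to $v$. For a measurable function $f$ of the rooted tree, write $f_i=f(T,i)$. This tree is unimodular, so we may use the mass transport principle [AL07]. In particular, a property that holds almost surely at the root holds almost surely at every vertex. A *branch vertex* is one whose removal leaves at least three infinite components.

**Definition 2.4.** A *potential* is a measurable function $D$ of the rooted tree such that $0\le D_o\le C(1+\deg o)^C$ for some $C$, and almost surely $D-A\succeq0$ on finitely supported vectors of $T$. For $\eta>0$ let $\mathcal G_\eta=(D+\eta-A)^{-1}$.

The *growth rate* $\mu(D)$ is the least constant such that, for every $\eta>0$, almost surely
$$\limsup_{\ell\to\infty}\Big(\sum_{|v|=\ell}\mathcal G_\eta(o,v)\Big)^{1/\ell}\le\mu(D).$$
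The potential is *of Bethe type* if almost surely, for all branch vertices $i,j$,
$$\lim_{\eta\downarrow0}\frac{\mathcal G_\eta(i,j)}{\sqrt{\mathcal G_\eta(i,i)\,\mathcal G_\eta(j,j)}}=d^{-\operatorname{dist}(i,j)/2}.$$

On any tree, the kernel on the right is a multiple of a formal inverse of (1.1). Lemmas 3.2 and 3.3 below show that the labels become visible to $D-A$ at $\varepsilon=1/\mu(D)$, that is, at $\lambda=\sqrt d/\mu(D)$.

**Theorem 2.5 (Rigidity).** *Let $d>1$. If a potential $D$ is not of Bethe type, then $\mu(D)<\sqrt d$. In that case also $\sup_{\eta>0}\mathcal G_\eta(o,o)<\infty$ almost surely on $\{|T|=\infty\}$.*

## 3. Rigidity on the Poisson tree

**The Green function.** Let $D$ be a potential. The operator $D-A$ is almost surely essentially self-adjoint, by the argument of [BLS11]. Indeed, for large $\Delta$ the vertices with more than $\Delta$ children form finite clusters. So there are finite subtrees $V_k\supset B_k(o)$ in which every vertex with a child outside $V_k$ has at most $\Delta$ children. Suppose $\psi\in\ell^2$ solves $(D-A)\psi=\pm\mathrm i\psi$. Pairing with $\psi 1_{V_k}$ and taking imaginary parts gives $\sum_{V_k}|\psi_v|^2\le\Delta\sum_{|v|\ge k}|\psi_v|^2$, so $\psi=0$.

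It follows that $\|\mathcal G_\eta\|\le1/\eta$, and that $\mathcal G_\eta$ is the entrywise increasing limit of the inverses on finite subtrees. Its entries are positive and decrease in $\eta$ and in $D$.

For a directed edge $e=(i,j)$, let $\bar e=(j,i)$, and let $T_e$ be the component of $j$ after deleting the edge. Write $e\to e'$ if $e'=(j,k)$ with $k\neq i$. Let $g_e$ be the $(j,j)$ entry of the inverse of $D+\eta-A$ restricted to $T_e$. Put
$$w_i=1/\mathcal G_\eta(i,i),\qquad\theta_e=\sqrt{g_eg_{\bar e}},\qquad\theta_{[i,v]}=\prod_{e\in[i,v]}\theta_e,$$
where $[i,v]$ is the path from $i$ to $v$. Schur complements give
$$\frac1{g_e}=D_j+\eta-\sum_{e\to e'}g_{e'},\qquad w_i=D_i+\eta-\sum_{j\sim i}g_{ij},\qquad\mathcal G_\eta(i,v)=\frac1{w_i}\prod_{e\in[i,v]}g_e. \tag{3.1}$$
Consequently
$$w_ig_{ji}=\theta_{ij}\sqrt{w_iw_j}=1-\theta_{ij}^2,\qquad\sqrt{w_iw_v}\,\mathcal G_\eta(i,v)=\theta_{[i,v]}. \tag{3.2}$$
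We have $w_i\ge\eta$, $\sum_jg_{ij}\le D_i$ and $(D_j+\eta)^{-1}\le g_{ij}\le\eta^{-1}$. As $\eta\downarrow0$, the quantities $g$ and $\theta$ increase to limits $g^0\in(0,\infty)$ and $\theta^0\in(0,1]$, and $w$ decreases to $w^0\ge0$.

**Typical paths.** Let $\hat{\mathbb P}$ be the law of a bi-infinite path $(e_t)_{t\in\mathbb Z}$ with an independent Poisson tree attached at each vertex. It is invariant under shift and reversal. Let $W_e$ be the limit of $d^{-\ell}$ times the size of generation $\ell$ of $T_e$. Almost surely, $W_e>0$ exactly when $T_e$ is infinite.

By the size-biasing construction [LPP95b], the law of $(T,e_0)$ under $\hat{\mathbb P}$ has density $W_{e_0}W_{\bar e_0}$ with respect to the edge-rooted Poisson tree, which is two independent Poisson trees joined by an edge. Given $(T,e_0=e)$, the next edge is $e'$ with probability
$$U(e,e')=\frac{W_{e'}}{d\,W_e}.$$

The following lemma is proved in Appendix B. It requires no locality of $\omega$.

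**Lemma 3.1.** *Let $\omega$ be a bounded measurable function of the edge-rooted tree, and let $\delta>0$. There is $c>0$ such that, for all large $\ell$,*
$$\mathbb E\,\#\Big\{v:\ |v|=\ell,\ \sum_{e\in[o,v]}\omega_e\le(\hat{\mathbb E}\omega_{e_0}-\delta)\ell\Big\}\le(de^{-c})^\ell .$$

*Proof of Theorem 2.5.* For $\eta>0$ and $e=(i,j)$, let $F_e$ be the squared norm of column $j$ of the Green function of $T_e$. Then
$$F_e=g_e^2\Big(1+\sum_{e\to e'}F_{e'}\Big),\qquad(D_j+\eta)^{-2}\le F_e\le\eta^{-2}.$$
So $P_\eta(e,e')=g_e^2F_{e'}/F_e$ is a sub-probability kernel.

Both $\log F_{e_0}$ and $\log W_{e_0}$ are $\hat{\mathbb P}$-integrable. Put $\chi_\eta=\hat{\mathbb E}\log(1/\theta_{e_0})$. Shift and reversal invariance, followed by $\log y\ge2(1-y^{-1/2})$, give
$$2\chi_\eta-\log d=\hat{\mathbb E}\log\frac{U(e_0,e_1)}{P_\eta(e_0,e_1)}\ \ge\ \hat{\mathbb E}\sum_{e_0\to e'}\Big(\sqrt{U(e_0,e')}-\sqrt{P_\eta(e_0,e')}\Big)^2. \tag{3.3}$$
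As $\eta\downarrow0$, $\chi_\eta$ decreases to $\chi_0=\hat{\mathbb E}\log(1/\theta^0_{e_0})\ge\frac12\log d$.

*Equality forces Bethe type.* Suppose $\chi_0=\frac12\log d$. Call $e$ a core edge if $T_e$ and $T_{\bar e}$ are both infinite. By (3.3), along some sequence $\eta\downarrow0$ we have almost surely $P_\eta(e,\cdot)\to U(e,\cdot)$ at every core edge.

Let $e_1,\dots,e_\ell$ be a path between branch vertices $i$ and $j$, and extend it by core edges $e_0$ and $e_{\ell+1}$. Multiply the transition probabilities along $e_1,\dots,e_{\ell+1}$ and along $\bar e_\ell,\dots,\bar e_0$. This gives
$$\theta_{[i,j]}^4\,\frac{F_{e_{\ell+1}}}{F_{\bar e_\ell}}\,\frac{F_{\bar e_0}}{F_{e_1}}\ \longrightarrow\ d^{-2\ell}\,\frac{W_{e_{\ell+1}}}{W_{\bar e_\ell}}\,\frac{W_{\bar e_0}}{W_{e_1}} .$$
Since $j$ is a branch vertex, a third core edge $e$ enters it, and
$$\frac{F_{e_{\ell+1}}}{F_{\bar e_\ell}}=\frac{P_\eta(e,e_{\ell+1})}{P_\eta(e,\bar e_\ell)}\longrightarrow\frac{W_{e_{\ell+1}}}{W_{\bar e_\ell}}.$$
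The same holds at $i$. Hence $\theta^0_{[i,j]}=d^{-\ell/2}$, and $D$ is of Bethe type by (3.2).

*Strict inequality forces slow growth.* We may now assume $\chi_0>\frac12\log d$. Choose $M$ and $\delta>0$ such that $\omega=\min(M,\log(1/\theta^0))$ has $\hat{\mathbb E}\omega\ge\frac12\log d+2\delta$. By Lemma 3.1 and Borel–Cantelli, there is a constant $c>0$ such that almost surely, for large $\ell$, all but $(de^{-c})^\ell$ vertices at depth $\ell$ satisfy
$$\theta^0_{[o,v]}\le d^{-\ell/2}e^{-\delta\ell}. \tag{3.4}$$
There are $O(d^\ell)$ vertices at depth $\ell$. For those satisfying (3.4), use $\mathcal G_\eta(o,v)\le\theta^0_{[o,v]}/\eta$. For the others, use Cauchy–Schwarz and $\sum_v\mathcal G_\eta(o,v)^2\le\eta^{-2}$. We obtain
$$\mu(D)\le\sqrt d\,\max(e^{-\delta},e^{-c/2})<\sqrt d .$$

Finally, if $w^0$ vanishes at one vertex, then (3.2) gives $w^0\equiv0$ and $\theta^0\equiv1$ on the whole tree. An infinite tree has order $d^\ell$ vertices at depth $\ell$, so this contradicts (3.4). ∎

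**Weighted Bethe Hessians.** Let $u$ be a real marking of the tree, possibly using extra randomness, such that the marked tree is unimodular. Write $u\in\mathcal H$ if $\mathbb E[(1+D_o+\deg o)u_o^2]<\infty$, and set
$$\mathcal E(u)=\mathbb E\Big[D_ou_o^2-\sum_{j\sim o}u_ou_j\Big],\qquad q_\tau(a,b)=\frac{\tau^2(a^2+b^2)-2\tau ab}{1-\tau^2}.$$
For a symmetric edge function $\rho$ with values in $[0,1]$, and with $f=\sqrt w\,u$, define
$$\mathcal E^\eta_\rho(u)=\mathbb E\Big[f_o^2+\frac12\sum_{j\sim o}q_{\rho_{oj}\theta_{oj}}(f_o,f_j)\Big].$$
By (3.2),
$$q_{\rho\theta}(f_i,f_j)=\frac{1-\theta^2}{1-\rho^2\theta^2}\Big(\rho^2(g_{ij}u_i^2+g_{ji}u_j^2)-2\rho\,u_iu_j\Big).$$
These forms are therefore bounded on $\mathcal H$, uniformly in $\eta\le1$, and
$$\mathcal E^\eta_1(u)=\mathcal E(u)+\eta\,\mathbb Eu_o^2. \tag{3.5}$$
If $\rho<1$, dominated convergence shows that $\mathcal E^\eta_\rho(u)$ tends, as $\eta\downarrow0$, to the form $\mathcal E_\rho(u)$ defined with $w^0$ and $\theta^0$.

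**Lemma 3.2.** *Suppose that $D$ is not of Bethe type, $\varepsilon<1$ and $\varepsilon\mu(D)<1$. Then $\mathcal E_\varepsilon(m)\ge0$ for every function $m\in\mathcal H$ of the rooted tree. Equality forces $m=0$ almost surely on $\{|T|=\infty\}$.*

*Proof.* Choose $\varepsilon_1\in(\varepsilon,1)$ with $\varepsilon_1\mu(D)<1$. Let $0\le\rho\le\varepsilon_1$, $\eta>0$, $\tau=\rho\theta$ and $f=\sqrt w\,m$. By (3.2),
$$Y_i:=\sum_v\tau_{[i,v]}\,w_v^{-1/2}\le\sqrt{w_i}\sum_v\varepsilon_1^{\operatorname{dist}(i,v)}\mathcal G_\eta(i,v)<\infty .$$
Checking each $v$ separately gives
$$\Big(1+\sum_{j\sim i}\frac{\tau_{ij}^2}{1-\tau_{ij}^2}\Big)Y_i-\sum_{j\sim i}\frac{\tau_{ij}}{1-\tau_{ij}^2}Y_j=w_i^{-1/2}>0 .$$
The inequality $2f_if_j\le f_i^2Y_j/Y_i+f_j^2Y_i/Y_j$ and mass transport now give $\mathcal E^\eta_\rho(m)\ge0$. Hence $\mathcal E_\rho(m)\ge0$ for every such $\rho$.

Suppose $\mathcal E_\varepsilon(m)=0$, and now put $f=\sqrt{w^0}\,m$ and $\tau=\varepsilon\theta^0$. We work on infinite trees, where $w^0>0$ by Theorem 2.5. If $\varepsilon=0$, then $f=0$ at once.

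If $\varepsilon>0$, the pair $(\varepsilon,m)$ minimizes $\mathcal E_\rho(m)$ in both variables, and $\rho$ can be varied edge by edge. We have $\partial_\tau q_\tau(a,b)=-2(a-\tau b)(b-\tau a)/(1-\tau^2)^2$. The first-order conditions are therefore
$$(f_i-\tau_{ij}f_j)(f_j-\tau_{ij}f_i)=0,\qquad f_i=\sum_{j\sim i}\frac{\tau_{ij}(f_j-\tau_{ij}f_i)}{1-\tau_{ij}^2}.$$
If $f$ is nonzero somewhere, the first condition shows that it is nonzero everywhere. Orient $i\to j$ when $f_i=\tau_{ij}f_j$. Each edge gets exactly one orientation. In the second condition, an outgoing edge contributes $f_i$ and an incoming edge contributes $0$. So every vertex has exactly one outgoing edge.

By mass transport, on this event the subgraph of core edges has mean degree at most $2$. Its degrees are all at least $2$, so there is no branch vertex. An infinite Poisson tree almost surely has one. ∎

The *labelled tree* $(T,x)$ has a uniform label at the root, and each child copies the label of its parent with probability $(1+\varepsilon)/2$. Thus $\mathbb E[x_ox_v\mid T]=\varepsilon^{|v|}$. A function of the labelled tree is *odd* if it changes sign when all labels are flipped.

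**Lemma 3.3.** *If $\mathcal E(u)\ge0$ for every bounded odd function $u$ of the labelled tree, then $\varepsilon\mu(D)\le1$.*

*Proof.* Let $H$ be the compression of $D+\eta-A$ to the odd $L^2$ functions that vanish when $\deg o>\Delta$. It is bounded and self-adjoint, and $H\succeq\eta$. For large $c$, expand $H^{-1}=\sum_kc^{-k-1}(c-H)^k$ and test against $x_o1\{\deg o\le\Delta\}$. On the tree, the kernel of $c-H$ is nonnegative and does not depend on the labels. Summing the series gives
$$\mathbb E\sum_v\varepsilon^{|v|}\mathcal G^\Delta_\eta(o,v)\le1/\eta,$$
where $\mathcal G_\eta^\Delta$ is the Green function on the set of vertices of degree at most $\Delta$. Let $\Delta\to\infty$ by monotone convergence. ∎

## 4. From the tree to the algorithms

**A transfer inequality.** The next proposition, proved in Appendix A, controls arbitrary vectors on the finite graph. The vectors may depend on the whole graph and on the labels.

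**Proposition 4.1.** *There are sets $\Omega_n$ of labelled graphs with $\mathbb P(\Omega_n)\to1$ such that every sequence or subsequence $(G_n,x_n)\in\Omega_n$ has the following properties.*

1. *It converges locally to $(T,x)$, and each empirical moment of the degrees stays bounded.*
2. *Let $u^n\in\mathbb R^n$ be such that $(G_n,x_n,u^n)$ converges locally to $(T,x,u)$. For every potential with $u\in\mathcal H$,*
$$\mathcal E(u)\ge\mathcal E(m)+\mathcal E_\varepsilon(\tilde m),\qquad m_o=\mathbb E[u_o\mid T,o],\quad\tilde m_o=\mathbb E[x_ou_o\mid T,o]. \tag{4.1}$$

We call such sequences *typical*. If $|u^n|^2=O(n)$, local limits exist along subsequences.

Given a potential $D$, we put $D_i^n=\mathbb E[D_o\mid t_o^{R_n}=t_i^{R_n}]$ on the finite graph, where $R_n\to\infty$. These marks obey the same degree bound as $D$. If $R_n$ grows slowly enough, they converge locally to $D$ by martingale convergence.

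**Lemma 4.2.** *Let $X_n\succeq0$ be computed from $G$ and independent randomness, with $\operatorname{tr}X_n\le n$ and Gram vectors $\sigma_i$. Suppose that, on events of probability tending to one and for all unit vectors $b_n$, every local limit of $u_i=\langle\sigma_i,b_n\rangle$ has $\tilde m=0$ on infinite trees. Then $\mathrm{Ov}_R(X_n)\to0$ in probability for every $R$.*

*Proof.* We have $\mathrm{Ov}_R=\sum_t|z_t|^2$, where $z_t=n^{-1}\sum_{i:\,t_i^R=t}x_i\sigma_i$. By Cauchy–Schwarz, any set of types contributes at most the fraction of vertices having those types. So it suffices to treat a single type.

Split $z_t=z'+z''$ according to whether the component of $i$ has at most $k$ vertices or more. Taking $b_n$ parallel to $z''$ gives $\limsup|z''|\le\mathbb P(k<|T|<\infty)^{1/2}$, which tends to $0$ with $k$.

Flipping the labels of a component of size at most $k$ multiplies the posterior weight by $1+O_k((1+|\sum_ix_i|)/n)$. Hence $\mathbb E[x_ix_j\mid G]\to0$ in probability, uniformly over $i,j$ in distinct components of size at most $k$. Since $\|X_n\|_F\le n$, Cauchy–Schwarz gives $\mathbb E|z'|^2\to0$. ∎

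**The relaxation on the tree.** A *field* assigns to each vertex a vector
$$\sigma_i=\big(m_i,\,(K(i,v))_{v\in T}\big)\in\mathbb R^k\oplus\ell^2(T;\mathbb R^k).$$
Here $k$ is any integer, $m$ and $K$ are measurable functions of the rooted and doubly rooted tree, and $\mathbb E|\sigma_o|^4<\infty$. The mean of the field is $\bar\sigma=\mathbb Em_o$, and its value is
$$\mathcal V(\sigma)=\mathbb E\sum_{j\sim o}\langle\sigma_o,\sigma_j\rangle-\kappa|\bar\sigma|^2.$$
When $\kappa=\infty$ we allow only fields of mean zero.

Let $\mathsf v$ be the supremum of $\mathcal V$ over fields with $|\sigma_o|=1$. Let $\mathsf v_\varepsilon\ge\mathsf v$ be the same supremum when fields may also depend on the labels. Allowing $|\sigma_o|\le1$ changes neither value, since we can pad $\sigma_i$ with a new coordinate of $K(i,i)$.

**Lemma 4.3.** $\mathrm{SDP}(G)/n\ge\mathsf v_\varepsilon-o(1)$ *with high probability.*

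*Proof.* Approximate a unit field in $L^2$ by one of norm at most one that has finite range and depends on a ball of finite radius. This changes the edge term and the mean arbitrarily little. Evaluate it on $(G,x)$, using $0$ where the ball is not a tree, and pad to unit length with private coordinates. By local convergence, the edge term and $|n^{-1}\sum_i\sigma_i|$ converge to their values on the tree. This proves the claim for finite $\kappa$.

For $\kappa=\infty$, the average vector has norm at most some small $b>0$. Subtract it and divide by $1+2b$. The deficits $1-|\sigma_i|^2$ are then all of order $b$. For large $n$, their square roots are the side lengths of a closed planar polygon. Appending the sides gives unit vectors with sum zero. The total cost is $O(bn)$. ∎

**Lemma 4.4 (Duality).** *There is a function $D$ of the rooted tree with $0\le D_o\le\deg o+C$ such that*
$$\mathbb ED_o=\mathsf v,\qquad\mathcal S(\sigma):=\mathbb E[D_o|\sigma_o|^2]-\mathcal V(\sigma)\ge0\ \text{ for all fields}. \tag{4.2}$$
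*For any such $D$ and any unit fields $\sigma^k$ with $\mathcal V(\sigma^k)\to\mathsf v$, there are uniformly bounded constant vectors $h^k$ with*
$$D_o\sigma^k_o-\sum_{j\sim o}\sigma_j^k-h^k\longrightarrow0\quad\text{in }L^2. \tag{4.3}$$
*The same holds on the labelled tree, with $\mathsf v_\varepsilon$ in place of $\mathsf v$.*

*Proof.* Given a field, put $r=\max(1,|\sigma|)$ and $\sigma'=\sigma/r$. Since $r_ir_j\le(r_i^2+r_j^2)/2$, passing to $\sigma'$ changes the edge term by at most $\mathbb E[\deg(o)(r_o^2-1)]$. For finite $\kappa$, the same inequality for two independent copies shows that the penalty changes by at most $\kappa\,\mathbb E(r_o^2-1)$. For $\kappa=\infty$, we have $b:=|\bar\sigma'|\le\mathbb E(r_o^2-1)$, and replacing $\sigma'$ by $(\sigma'-\bar\sigma')/(1+b)$ costs at most $4db$. In both cases
$$\mathcal V(\sigma)-\mathbb E\big[(\deg o+C)(|\sigma_o|^2-1)_+\big]\le\mathsf v .$$

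The left side is the minimum of $\mathcal V(\sigma)-\mathbb E[D_o(|\sigma_o|^2-1)]$ over $0\le D_o\le\deg o+C$, a weakly compact convex subset of $L^2$. The expression is affine and weakly continuous in $D$. Its convex combinations in $\sigma$ are realized by the direct sums $\sqrt s\,\sigma\oplus\sqrt{1-s}\,\tilde\sigma$. Ky Fan's minimax theorem therefore gives one $D$ for which the expression is at most $\mathsf v$ for all $\sigma$. Scaling $\sigma$ gives $\mathcal S\ge0$. Taking $\sigma=0$ gives $\mathbb ED_o\le\mathsf v$, and $\mathcal S\geq 0$ on unit fields gives the reverse inequality.

For (4.3), choose $h^k$ so that the field $r^k$ on its left side has mean zero. Then $|r^k_o|\le C'(1+\deg o)$, so $\mathcal S(r^k)$ is bounded. Cauchy–Schwarz for the nonnegative form $\mathcal S$ gives
$$\mathbb E|r_o^k|^2=\mathcal S(\sigma^k,r^k)\le\sqrt{\mathcal S(\sigma^k)\mathcal S(r^k)}\to0 .\qquad∎$$

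We call a function of the *unlabelled* tree with the properties in Lemma 4.4 a *certificate*.

**Lemma 4.5.** *Every certificate is a potential, and is not of Bethe type.*

*Proof.* Fix $R$ and $M$. Let $\psi_v$ be the unit Perron vector of $A-D$ on $B_R(v)$ if its eigenvalue is positive and $|B_{2R}(v)|\le M$. Otherwise let $\psi_v=0$. The field with $m=0$ and $K(i,v)=\psi_v(i)$ is bounded. By mass transport, $0\le\mathcal S(\sigma)=\mathbb E\langle\psi_o,(D-A)\psi_o\rangle$. Hence $\psi_o=0$ almost surely, for all $R$ and $M$. So $D$ is a potential.

Pass to a subsequence along which (4.3) holds almost surely and $|h^k|\to h$. Taking norms gives
$$D_i\le\deg i+h .$$
Each configuration below occurs with positive probability, since it only prescribes a finite subtree and asks certain branches to be infinite.

*Case $h=0$.* Consider a path of length $\ell$ whose ends are branch vertices of degree $3$ and whose other vertices have degree $2$. Traverse it in either direction. By (3.1), the last edge has $g^0\ge1/3$, and by induction the $r$-th edge from the end has $g^0\ge(r-1)/r$ for $r\ge2$. So the product of $\theta^0$ along the path is at least $1/(3\ell)$. For large $\ell$ this exceeds $d^{-\ell/2}$.

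*Case $h>0$.* Project (4.3) on $h^k/|h^k|$ and use compactness. Almost surely there are numbers $y_i\in[-1,1]$ with
$$D_iy_i-\sum_{j\sim i}y_j=h\qquad\text{for all }i .$$
Suppose that $D$ is of Bethe type. By (3.2), adjacent branch vertices satisfy
$$w_i^0w_j^0=\frac{(d-1)^2}d,\qquad g^0_{ij}=\frac{w_i^0}{d-1}. \tag{4.4}$$
Consider a vertex $i$ whose neighbours are three branch vertices and $N$ leaves. A leaf $l$ has $g^0_{il}=1/D_l\ge1/(1+h)$ and $y_l=(y_i+h)/D_l$. By (3.1), (4.4) and the equation for $y_i$,
$$\frac{d+2}{d-1}\,w_i^0\,y_i=\Big(D_i-\sum_l\frac1{D_l}\Big)y_i\ge\frac{Nh}{1+h}-3 .$$
Since $|y_i|\le1$, this bounds $w_i^0$ below by a quantity that tends to infinity with $N$. For large $N$, two adjacent vertices of this kind violate (4.4). ∎

For a certificate $D$, define the slack
$$S_n(X)=\frac1n\Big(\sum_iD_i^nX_{ii}-\mathrm{val}(X)\Big).$$

**Lemma 4.6.** *Along a typical sequence, let $X_n\succeq0$ have diagonal entries at most $1$, with $X_n\mathbf 1=0$ if $\kappa=\infty$. Suppose that either $\varepsilon\mu(D)<1$, or $\mathrm{Ov}_r(X_n)\to0$ for every $r$. Then $\liminf S_n(X_n)\ge0$.*

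*Proof.* Suppose that $S_n(X_n)\le-c<0$ along a subsequence. In the first case set $J_n=0$. In the second, choose $r_n\to\infty$ and $\delta_n\downarrow0$ with $\sum_{r\le r_n}\mathrm{Ov}_r(X_n)\le\delta_n^2$, and set $J_n(u)=\delta_n^{-1}\sum_{r\le r_n}\mathrm{Ov}_r(uu^{\mathsf T})$.

Averaging over $u\sim\mathcal N(0,X_n)$ shows that some $u$ satisfies
$$S_n(uu^{\mathsf T})+\frac c{6n}\sum_iu_i^4+J_n(u)\le-\frac c2+o(1).$$
The first term is at least $-C(n^{-1}\sum u_i^4)^{1/2}$. So the fourth moments and $J_n(u)$ stay bounded. By uniform integrability, a local limit satisfies
$$\mathcal E(u)+\kappa(\mathbb Eu_o)^2\le-c/2,$$
with $\mathbb Eu_o=0$ if $\kappa=\infty$. By (4.1), and (4.2) applied to the scalar field $m$, the left side is at least $\mathcal E_\varepsilon(\tilde m)$. This is nonnegative by Lemma 3.2 in the first case. In the second case $\tilde m=0$. Either way we have a contradiction. ∎

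*Proof of Theorem 2.1.* Set
$$\lambda_c=\sqrt d\,\min\Big(1,\ \sup_D\frac1{\mu(D)}\Big),$$
where $D$ ranges over certificates. Lemmas 4.4 and 4.5 and Theorem 2.5 give $\lambda_c>1$.

Let $\lambda<\lambda_c$, and choose a certificate with $\varepsilon\mu(D)<1$. Since $n^{-1}\sum_iD_i^n\to\mathsf v$, Lemmas 4.3 and 4.6 give $\mathrm{SDP}(G)/n\to\mathsf v$. A near-maximizer therefore has $S_n(X_n)\to0$ on events of probability tending to one.

Let $u_i=\langle\sigma_i,b_n\rangle$ as in Lemma 4.2. Lemma 4.6 applies to $X_n-uu^{\mathsf T}\succeq0$, so $\limsup S_n(uu^{\mathsf T})\le0$. By (4.1) and (4.2), every local limit has $\mathcal E_\varepsilon(\tilde m)\le0$. Lemmas 3.2 and 4.2 complete part 1.

Now let $\lambda>\lambda_c$. We claim that $\mathsf v_\varepsilon>\mathsf v$. Otherwise, take $D$ from the labelled version of Lemma 4.4. A maximizing sequence of unlabelled unit fields is then also maximizing among labelled fields. By (4.3), $D_o$ is the $L^2$ limit of $\langle\sigma_o^k,\sum_{j\sim o}\sigma_j^k+h^k\rangle$. So $D$ does not depend on the labels, and it is a certificate. Odd functions have mean zero, so the labelled version of (4.2) and Lemma 3.3 give $\varepsilon\mu(D)\le1$. This contradicts $\lambda>\lambda_c$.

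Lemma 4.3 now gives the bound on the value in part 2. If the bound on the overlap failed for all $R$ and $c$, there would be a typical sequence and feasible matrices with $\mathrm{val}(X_n)/n\ge(\mathsf v+\mathsf v_\varepsilon)/2$ and $\mathrm{Ov}_r(X_n)\to0$ for every $r$. This contradicts Lemma 4.6. ∎

**Degree normalizations.** We first identify the potentials of Bethe type that depend only on the degree.

**Lemma 4.7.** *If the potential $D_i=\phi(\deg i)$ is of Bethe type, then $\phi(k)=(k+d-1)/\sqrt d$ for all $k\ge1$.*

*Proof.* Suppose $i$ has degree $k\ge3$ and all its neighbours are branch vertices. Then (3.1) and (4.4) give $\phi(k)=w_i^0(k+d-1)/(d-1)$. Two adjacent such vertices of the same degree have the same $w^0$, which equals $(d-1)/\sqrt d$ by (4.4). This gives the formula for $k\ge3$.

Next let $i$ have three branch neighbours, one of them of the preceding kind, and a fourth neighbour $l$. By (4.4), $w_i^0=(d-1)/\sqrt d$. The value of $\phi(4)$ and (3.1) then force $g^0_{il}=d^{-1/2}$. Taking $l$ to be a leaf gives $\phi(1)=\sqrt d$. Taking $l$ to start a pendant path of two vertices gives $\phi(2)=\sqrt d+1/\sqrt d$. ∎

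*Proof of Theorem 2.3.* Let $\Lambda\in(0,\infty]$ be the essential supremum of the Rayleigh quotient of $L$ over finitely supported vectors on $T$. If $\Lambda<\infty$, then $\Lambda\varphi(\deg)$ is a potential, and it is not of Bethe type by Lemma 4.7. Let $\mu$ be its growth rate, and put $\lambda_\varphi=\sqrt d\min(1,1/\mu)$. This exceeds $1$ by Theorem 2.5. If $\Lambda=\infty$, put $\lambda_\varphi=\sqrt d$.

Along a typical sequence, every finite neighbourhood of positive probability has linearly many disjoint, nonadjacent copies. By the min–max principle, every limit point $\Lambda'$ of the eigenvalue of $\psi_n$ is at least $\Lambda$. Take a local limit $\psi$ of $\psi_n$. It has $\mathbb E\psi_o^2\le1$. If $\Lambda'=\infty$, the eigenvalue equation gives $\psi=0$.

Otherwise put $u=\varphi(\deg)^{-1/2}\psi$ and $D=\Lambda'\varphi(\deg)$. This potential is not of Bethe type, and $\mu(D)\le\mu$ by monotonicity. The star with $k$ leaves shows that $k\le\Lambda^2\varphi(1)\varphi(k)$, so $u\in\mathcal H$.

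The eigenvalue equation passes to the limit as $(D-A)u=0$. Conditioning on the tree gives $(D-A)m=0$. Thus $\mathcal E(u)=\mathcal E(m)=0$, and (4.1) gives $\mathcal E_\varepsilon(\tilde m)\le0$. Lemmas 3.2 and 4.2 finish the proof. ∎

## Appendix A. Proof of Proposition 4.1

We perturb a Gaussian field of covariance $\mathcal G_\eta$ by $su$. A counting argument gives an entropy inequality for the perturbed field. This inequality is tight at $s=0$, and its term of order $s^2$ yields (4.1).

Property 1 is standard. For property 2 we replace $G$ by a multigraph with a Poisson number of edges of mean $d(1+\varepsilon x_ix_j)/n$ between $i\ne j$, and with loops at half that rate. It can be coupled with $G$ so that they differ in $O_{\mathbb P}(1)$ edges, which does not affect local limits. Given $x$, its likelihood ratio with respect to the case $\varepsilon=0$ is
$$e^{-d\varepsilon(\sum_ix_i)^2/2n}\prod_{ij\in E}(1+\varepsilon x_ix_j)\ \le\ \prod_{ij\in E}(1+\varepsilon x_ix_j). \tag{A.1}$$

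**Step 1: counting.** Fix a depth $R$, a finite set $\mathcal A$ of depth-$R$ types, and a partition of $\mathbb R$ into finitely many intervals with dyadic endpoints. For $z\in\mathbb R^n$, the *letter* of $i$ is the pair formed by the interval containing $z_i$ and the label $x_i$. We use the following notation.

- $\bar\gamma$ is the law of the letter of a standard Gaussian and an independent uniform label.
- $n_t$ is the number of vertices of type $t$, and $\hat\nu_t$ is the empirical law of their letters.
- $n_{tt'}$ is the number of directed edges from type $t$ to type $t'$, and $\hat\pi_{tt'}$ is the empirical law of their pairs of letters.

With $I$ denoting mutual information, put
$$\Psi(z)=\sum_{t\in\mathcal A}n_t\,\mathrm{KL}(\hat\nu_t\|\bar\gamma)+\frac12\sum_{t,t'\in\mathcal A}n_{tt'}I(\hat\pi_{tt'})-\sum_{ij\in E}\log(1+\varepsilon x_ix_j).$$
We claim that $\mathbb Ee^{\Psi(z)}\le n^C$ for an independent $z\sim\mathcal N(0,I_n)$. By (A.1), it suffices to prove this for $\varepsilon=0$. The letters are then independent of the graph.

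Condition on the letters and on all the types $t_i^{R+1}$. These types prescribe how many half-edges go from each vertex to each depth-$R$ class. Conversely, every multigraph with these numbers has these types, by induction on the depth. The Poisson weights are proportional to those of the configuration model. So the half-edges are matched uniformly, and independently for each pair of classes.

For $t\ne t'$, list the $M=n_{tt'}$ pairs of letters in random order. They are distributed as $M$ independent samples from the product of the two empirical marginals, conditioned on reproducing those marginals. By the method of types, the conditioning has probability at least $(M+1)^{-C}$. A joint empirical law $\pi$ therefore has probability at most $(M+1)^Ce^{-MI(\pi)}$.

For $t=t'$, apply the same argument to the $n_{tt}/2$ edges with random orientations. Symmetrizing the empirical law can only decrease its relative entropy with respect to the product.

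There are polynomially many empirical laws. So the exponential of the edge sum has conditional mean at most polynomial in $|E|$. Given the graph, the method of types bounds the mean exponential of the vertex sum by a polynomial in $n$. This proves the claim.

There are countably many choices of depth, type set and partition. By Markov's inequality and a diagonal argument, we can choose $\Omega_n$ so that for each choice, and all large $n$,
$$\int e^{\Psi(z)}\,\mathcal N(0,I_n)(dz)\le e^{\sqrt n}. \tag{A.2}$$

**Step 2: an entropy inequality on the tree.** Both sides of (4.1) are continuous on $\mathcal H$. By clipping and scaling we may assume $|u_i^n|\le1$. Fix $\eta,s>0$ and put
$$\Sigma_n=\big((D^n-A)_++\eta\big)^{-1},$$
where $(\cdot)_+$ is the spectral positive part. The Donsker–Varadhan inequality and (A.2) give
$$\mathbb E_{z\sim\mathcal N(su^n,\Sigma_n)}\Psi(z)\le\frac12\big(\operatorname{tr}\Sigma_n+s^2|u^n|^2-n-\log\det\Sigma_n\big)+\sqrt n. \tag{A.3}$$

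The limit operator $D-A$ is essentially self-adjoint and nonnegative. So local convergence implies strong resolvent convergence, as in [BLS11]. The entries of $\Sigma_n$ thus converge locally to those of $\mathcal G_\eta$, jointly with the other marks. Since $\operatorname{tr}(D^n-A)^2=O(n)$, we also have $n^{-1}\log\det\Sigma_n\to\mathbb E(\log\mathcal G_\eta)(o,o)$.

On the tree let $z=su+Z$, where $Z\sim\mathcal N(0,\mathcal G_\eta)$ given $(T,x,u)$. We have $\|\Sigma_n\|\le1/\eta$ and $\sum_i\deg(i)^2=O(n)$. By the Gaussian Poincaré inequality, averages of bounded Lipschitz functions over vertices or edges have variance $O(1/n)$. The limiting laws of $z$ have densities, so $\hat\nu_t$ and $\hat\pi_{tt'}$ converge in probability to their counterparts on the tree. As $\Psi/n$ is bounded, we may divide (A.3) by $n$ and pass to the limit.

Now refine the partition, let $\mathcal A$ exhaust the types, and let $R\to\infty$. The pair $(t_i^R,t_j^R)$ determines both branches of the edge $ij$ to depth $R$. This follows by induction, removing one copy of $t_i^{R-1}$ from the multiset $t_j^R$. So in the limit we condition on the whole tree.

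Let $\nu_o$ be the law of $(z_o,x_o)$ given the rooted tree. Let $\pi_{oj}$ be the joint law of $(z_o,x_o)$ and $(z_j,x_j)$ given the edge-rooted tree. Its marginals are $\nu_o$ and $\nu_j$, by mass transport. Let $\gamma$ be the product of $\mathcal N(0,1)$ and the uniform law on $\{\pm1\}$. Martingale convergence, lower semicontinuity of relative entropy and Fatou's lemma give
$$\mathbb E\,\mathrm{KL}(\nu_o\|\gamma)+\frac12\mathbb E\sum_{j\sim o}\big[I(\pi_{oj})-\log(1+\varepsilon x_ox_j)\big]\le\frac12\mathbb E\Big[\frac1{w_o}+s^2u_o^2-1-(\log\mathcal G_\eta)(o,o)\Big]. \tag{A.4}$$

**Step 3: the determinant.** We use the following identity, whose version for periodic trees appears in [BBGSS24]:
$$-\mathbb E(\log\mathcal G_\eta)(o,o)=\mathbb E\log w_o-\frac12\mathbb E\sum_{j\sim o}\log(1-\theta_{oj}^2). \tag{A.5}$$
Both sides are $\log\eta+o(1)$ as $\eta\to\infty$. The derivative in $\eta$ of the left side is $\mathbb E[1/w_o]$. By (3.1) and mass transport, the derivative of the right side is
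$$\mathbb E\Big[\frac{1-\sum_jg'_{oj}}{w_o}+\sum_j\frac{g'_{oj}\,g_{jo}}{1-\theta_{oj}^2}\Big],$$
which equals $\mathbb E[1/w_o]$ by (3.2). Differentiation under the expectation is justified by $|g'|\le\eta^{-2}$ and $(1-\theta^2)^{-1}\le1+1/\eta$.

**Step 4: expansion in $s$.** Put
$$\xi=\sqrt w\,z,\qquad f=\sqrt w\,u,\qquad p=\sqrt w\,m,\qquad\tilde p=\sqrt w\,\tilde m .$$
Let $\nu'$ be the law under which $x_o$ is uniform and $\xi_o\sim\mathcal N(s(p_o+\tilde p_ox_o),1)$. Since $\mathrm{KL}(\nu_o\|\gamma)\ge\int\log(d\nu'/d\gamma)\,d\nu_o$,
$$\mathbb E\,\mathrm{KL}(\nu_o\|\gamma)\ge\frac12\mathbb E\Big[\log w_o+(1-w_o)\Big(\frac1{w_o}+s^2u_o^2\Big)+s^2(p_o^2+\tilde p_o^2)\Big].$$
Substituting this and (A.5) into (A.4) gives
$$\mathbb E\sum_{j\sim o}\Big[I(\pi_{oj})-\log(1+\varepsilon x_ox_j)+\frac12\log(1-\theta_{oj}^2)\Big]\le s^2\,\mathbb E[f_o^2-p_o^2-\tilde p_o^2]. \tag{A.6}$$

Fix the edge-rooted tree. Drop the subscripts, and use primes for the endpoint $j$. The Mehler kernel
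$$M(\xi,\xi')=(1-\theta^2)^{-1/2}e^{-q_\theta(\xi,\xi')/2}$$
has integral $e^{\theta ab}$ against $\mathcal N(a,1)\otimes\mathcal N(b,1)$. We apply $I(\pi)\ge\int F\,d\pi-\log\int e^F\,d(\nu_o\otimes\nu_j)$ to
$$F=\log M(\xi,\xi')+\log(1+\varepsilon xx')+sc\,\xi+sc'\xi',\qquad c=\alpha+\beta x,\quad c'=\alpha'+\beta'x' .$$
Under $\pi$, the pair $(\xi-sf,\xi'-sf')$ is centred Gaussian with unit variances and correlation $\theta$. It is independent of the other marks. Hence
$$\int F\,d\pi=-\frac12\log(1-\theta^2)+\mathbb E_\pi\log(1+\varepsilon xx')-\frac{s^2}2\mathbb E[q_\theta(f,f')\mid T]+s^2\Gamma,$$
where $\Gamma=\alpha p+\beta\tilde p+\alpha'p'+\beta'\tilde p'$.

Under the product law, $(x,f)$ and $(x',f')$ are independent. Gaussian integration gives $\int e^F=\mathbb E[(1+\varepsilon xx')e^{s^2B}]$, with
$$B=cf+c'f'+\tfrac12(c^2+c'^2)+\theta(f+c)(f'+c').$$
As $s\to0$, the quantity $s^{-2}\log\int e^F$ therefore tends to
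$$\Gamma+\Big\{\frac{\alpha^2+\alpha'^2}2+\theta(p+\alpha)(p'+\alpha')\Big\}+\Big\{\frac{\beta^2+\beta'^2}2+\varepsilon\theta(\tilde p+\beta)(\tilde p'+\beta')\Big\}.$$
Choose $\alpha,\alpha',\beta,\beta'$ to minimize the two braces. The minima are $-\frac12q_\theta(p,p')$ and $-\frac12q_{\varepsilon\theta}(\tilde p,\tilde p')$.

With this choice $|B|\le C_\eta(w_o+w_j)$, so dominated convergence applies. Dividing (A.6) by $s^2$ and letting $s\to0$ gives
$$\frac12\mathbb E\sum_{j\sim o}\big[q_\theta(p_o,p_j)+q_{\varepsilon\theta}(\tilde p_o,\tilde p_j)-q_\theta(f_o,f_j)\big]\le\mathbb E[f_o^2-p_o^2-\tilde p_o^2].$$
This says that $\mathcal E_1^\eta(u)\ge\mathcal E_1^\eta(m)+\mathcal E^\eta_\varepsilon(\tilde m)$. Letting $\eta\downarrow0$ and using (3.5) proves (4.1). ∎

## Appendix B. Proof of Lemma 3.1

**Few paths linger in a small set.** We first show that for every $\alpha>0$ there are $\beta,c>0$ with the following property. Let $S$ be a set of vertices defined by a measurable property of the rooted tree, with $\mathbb P(o\in S)<\beta$. Then, for large $\ell$,
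$$\mathbb E\,\#\{v:\ |v|=\ell,\ [o,v]\text{ has at least }\alpha\ell\text{ vertices in }S\}\le(de^{-c})^\ell. \tag{B.1}$$
The constants and the range of $\ell$ will not depend on $S$. By approximation at fixed $\ell$, we may therefore assume that $S$ depends on a ball of finite radius. The left side is then the limit of $1/n$ times the number of such non-backtracking walks in the Erdős–Rényi graph of mean degree $d$.

Fix a large integer $L$ and put $\zeta=1/(24L)$. There is $\beta'>0$ such that, with high probability, every set of $k\le\beta'n$ vertices spans at most $(1+\zeta)k$ edges. Indeed, the expected number of violating sets is at most $\sum_{k\le\beta' n}(C(k/n)^\zeta)^k$.

For small $\beta$, the $4L$-neighbourhood $S'$ of $S$ has fewer than $\beta'n$ vertices with high probability. By the max-flow min-cut theorem, the edges inside $S'$ then carry weights $p\ge0$ with
$$p(i,j)+p(j,i)=1,\qquad\sum_jp(i,j)\le1+\zeta .$$
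In particular,
$$\sum_{e\to e'}p(e')\le p(e)+\zeta. \tag{B.2}$$

Call a non-backtracking walk *heavy* if it stays in $S'$ and all its edges have $p\ge1/3$. Consider the sum, over heavy walks of length $k$ from a given vertex, of the weight of the last edge. By (B.2), this sum is at most $(1+3\zeta)^k$. So for $k\le2L$ there are at most $3e^{1/4}<4$ such walks.

Cut a walk of length $\ell$ into $N=\lfloor\ell/L\rfloor$ blocks of fixed lengths $L_1,\dots,L_N\in[L,2L]$. Suppose it has at least $\alpha\ell$ vertices in $S$. For large $\ell$, at least $\alpha N/4$ blocks other than the first meet $S$. If block $j$ meets $S$, then blocks $j-1$ and $j$ lie in $S'$, and (B.2) gives two cases.

- If the first edge of block $j$ has $p\ge1/2$, then block $j-1$ is heavy.
- Otherwise the reversal of block $j$ is heavy.

So the walk or its reversal has at least $\alpha N/8$ heavy blocks.

Fix a set $J$ of blocks. On the tree of non-backtracking walks from a vertex $i$, put $Q_{N+1}=1$ and
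$$Q_j(v)=\sum_{v'}Q_{j+1}(v')\quad(j\notin J),\qquad Q_j(v)=4\max_{v'}Q_{j+1}(v')\quad(j\in J).$$
Here $v'$ ranges over the descendants of $v$ at distance $L_j$, and an empty maximum is zero. At most $Q_1(i)$ walks from $i$ are heavy on all the blocks of $J$. This bound is local and does not involve $p$. Its average therefore converges to its mean on the Poisson tree.

On that tree, let $a_j$ and $b_j$ be the mean and the $L^2$ norm of $Q_j$, divided by $d^{L_j+\dots+L_N}$. Generation $k$ has second moment at most $K^2d^{2k}$, where $K^2=d/(d-1)$. By independence of subtrees,
$$a_j=a_{j+1},\quad b_j\le d^{-L/2}b_{j+1}+Ka_{j+1}\quad(j\notin J),\qquad a_j\le b_j\le4d^{-L/2}b_{j+1}\quad(j\in J).$$
When $d^{-L/2}\le1/2$, the quantity $\max(a_j,b_j/(2K))$ does not increase at a block outside $J$. At a block in $J$ it is multiplied by at most $8Kd^{-L/2}$. Hence
$$\mathbb EQ_1\le d^\ell(8Kd^{-L/2})^{|J|}.$$
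Choose $L$ so that $(8Kd^{-L/2})^{\alpha/8}\le1/4$. Sum over both directions and over the at most $2^N$ sets with $|J|\ge\alpha N/8$. The left side of (B.1) is then at most $2d^\ell2^{-N}$, which proves (B.1).

**Reduction to a local observable.** We may assume $0\le\omega\le1$. Take $\alpha=\delta/4$ above. By martingale convergence, there is a local edge function $\omega'$ with values in $[0,1]$ and two properties. First, $|\hat{\mathbb E}\omega'-\hat{\mathbb E}\omega|\le\delta/4$. Second, the set $S$ of endpoints of edges with $|\omega-\omega'|>\delta/4$ satisfies $\mathbb P(o\in S)<\beta$.

A path counted in Lemma 3.1 is either counted in (B.1) or satisfies
$$\sum_{e\in[o,v]}\omega'_e\le(\hat{\mathbb E}\omega'-\delta/4)\ell .$$
The expected number of paths of the second kind is $d^\ell$ times the probability of this event for a path of length $\ell$ with independent Poisson trees attached. Apart from boundedly many edges at the ends, the summands have the same joint law as under $\hat{\mathbb P}$. They are bounded and have a finite range of dependence. Hoeffding's inequality, applied to residue classes, shows that the probability is exponentially small in $\ell$. ∎

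## References

- [AL07] D. Aldous, R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.*, 2007.
- [BBGSS24] J. Banks, J. Breuer, J. Garza-Vargas, E. Seelig, B. Simon. A useful formula for periodic Jacobi matrices on trees. *PNAS*, 2024.
- [BBS22] Á. Backhausz, C. Bordenave, B. Szegedy. Typicality and entropy of processes on infinite trees. *Ann. Inst. H. Poincaré Probab. Statist.*, 2022.
- [BC15] C. Bordenave, P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields*, 2015.
- [BLS11] C. Bordenave, M. Lelarge, J. Salez. The rank of diluted random graphs. *Ann. Probab.*, 2011.
- [BMR21] J. Banks, S. Mohanty, P. Raghavendra. Local statistics, semidefinite programming, and community detection. *SODA*, 2021.
- [BS19] Á. Backhausz, B. Szegedy. On the almost eigenvectors of random regular graphs. *Ann. Probab.*, 2019.
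- [CCT12] K. Chaudhuri, F. Chung, A. Tsiatas. Spectral clustering of graphs with general degrees in the extended planted partition model. *COLT*, 2012.
- [DCT20] L. Dall'Amico, R. Couillet, N. Tremblay. Optimal Laplacian regularization for sparse spectral community detection. *ICASSP*, 2020.
- [DdNS21] J. Ding, T. d'Orsi, R. Nasser, D. Steurer. Robust recovery for stochastic block models. *FOCS*, 2021.
- [DM26] D. Dong, T. McKenzie. Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802, 2026.
- [FM17] Z. Fan, A. Montanari. How well do local algorithms solve semidefinite programs? *STOC*, 2017.
- [GV16] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.
- [JMR16] A. Javanmard, A. Montanari, F. Ricci-Tersenghi. Phase transitions in semidefinite relaxations. *PNAS*, 2016.
- [LPP95a] R. Lyons, R. Pemantle, Y. Peres. Ergodic theory on Galton–Watson trees: speed of random walk and dimension of harmonic measure. *Ergodic Theory Dynam. Systems*, 1995.
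- [LPP95b] R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.*, 1995.
- [Mas14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
- [MNS15] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.
- [MNS18] E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.
- [MPW16] A. Moitra, W. Perry, A. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.
- [MS16] A. Montanari, S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. *STOC*, 2016.
- [PKK23] A. Pak, J. Ko, F. Krzakala. Optimal algorithms for the inhomogeneous spiked Wigner model. arXiv:2302.06665, 2023.
- [QR13] T. Qin, K. Rohe. Regularized spectral clustering under the degree-corrected stochastic blockmodel. *NeurIPS*, 2013.
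- [SKZ14] A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*, 2014.
- [WF09] Y. Watanabe, K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. *NeurIPS*, 2009.
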